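# A Short Proof of the $\mathcal{O}(u/t)$ Convergence of the Badoiu-Clarkson Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Badoiu-Clarkson algorithm approximates the smallest ball around $n$ points in $d$ dimensions by repeatedly moving a trial center towards the furthest point. Martinetz, Madany Mamlouk and Mota showed that its relative error after $t$ steps is at most $u/t$, where $u$ depends on the point set alone. A short, self-contained proof of this theorem is given. It maximizes one quantity over a finite set and compares the maximum with three other values. The proof uses no separation theorem, induction on the dimension or case distinction. It covers every way of breaking ties and gives $u$ explicitly. An example with five points shows that the conjectured bound $u\le\min\{\sqrt{2d},\sqrt{2n}\}$ is false.

**Key words:** computational geometry, smallest enclosing ball, perceptron cycling theorem

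## 1. Introduction

The smallest enclosing ball (SEB) of a set $S$ of $n$ points in $\mathbb{R}^d$ is the ball of least radius that contains $S$. Badoiu and Clarkson [2] gave a very simple iteration that approximates it with relative error at most $1/\sqrt t$ after $t$ steps. Martinetz, Madany Mamlouk and Mota [8, Theorem 2] obtained the bound $u(S)/t$. Their proof first uses the $1/\sqrt t$ bound to discard the interior points, and then distinguishes two cases. The degenerate case requires a separating vector, a perceptron argument, and estimates for three orthogonal components of the error.

The theorem can also be deduced from the perceptron cycling theorem of Block and Levin [3], as was done for the $1/t$ rate of herding in [5]. The cycling theorem says that a walk with steps from a finite set stays bounded if each step has a non-positive inner product with the current position. Quoting it only moves the difficulty elsewhere. Amaldi and Hauser [1] prove it, with explicit bounds, by constructing intersections of cylinders and estimating their gauges. (For this description we rely on [7, Section 2], not on the text of [1].) Czerwiński et al. [4] bound such walks by an invariant convex body, built recursively from chains of subspaces. Harks [7] treats greedy walks by an invariant polytope, obtained through minimax arguments, polarity and face cuts.

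The proof below quotes none of these results, but it shares ideas with them. The rescaled error is that of [8]. Distances to subspaces have cylinders as level sets, so the underlying geometry is closest to [1]. Levels that depend geometrically on a dimension occur in [4, 7], and the least distance from a point to a spanned subspace is the parameter of [4]. The contribution here is to add the level to the squared distance and maximize over time and subspace together. No invariant body then has to be built or analyzed, and Pythagoras' theorem does the work.

## 2. The Badoiu-Clarkson algorithm

The algorithm has three parts:

1. start from $\mathbf c_0=\mathbf 0$;
2. for $t=0,1,\dots$, take any point $\mathbf x_t\in S$ at maximal distance from $\mathbf c_t$;
3. put
$$\mathbf c_{t+1}=\mathbf c_t+\frac{1}{t+1}(\mathbf x_t-\mathbf c_t).\tag{1}$$

Write $\mathbf c$ and $R$ for the center and radius of the SEB, and $R_t=\max_{\mathbf x\in S}|\mathbf x-\mathbf c_t|$. We assume $n\ge2$, so that $R>0$ and relative errors are defined.

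We allow an arbitrary starting point $\mathbf c_0$. The iteration then commutes with translations and scalings, so we choose coordinates in which $\mathbf c=\mathbf 0$ and $R=1$.

Only one property of furthest points is needed. In [8] it is derived from the half-space lemma of [6]. The perturbation of the center behind that lemma also gives it directly.

**Lemma 1** *Let the unit ball be the SEB of $S$. If $\mathbf x\in S$ is at maximal distance from a point $\mathbf a$, then $\mathbf a\cdot\mathbf x\le0$.*

**Proof** Every $\mathbf z\in S$ satisfies $|\mathbf z|^2\le1$. Since $|\mathbf z-\mathbf a|\le|\mathbf x-\mathbf a|$, it also satisfies $|\mathbf z|^2-2\mathbf a\cdot\mathbf z\le1-2\mathbf a\cdot\mathbf x$. Combining these inequalities with weights $1-\lambda$ and $\lambda$, where $0<\lambda<1$, gives
$$|\mathbf z-\lambda\mathbf a|^2\le1-2\lambda\,\mathbf a\cdot\mathbf x+\lambda^2|\mathbf a|^2 .$$
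If $\mathbf a\cdot\mathbf x>0$, the right side is less than $1$ for small $\lambda$. Then a ball of radius less than $1$ contains $S$, which is impossible. $\square$

Put $\mathbf u_t=t\,\mathbf c_t$. By (1) and Lemma 1,
$$\mathbf u_0=\mathbf 0,\qquad \mathbf u_{t+1}=\mathbf u_t+\mathbf x_t,\qquad \mathbf u_t\cdot\mathbf x_t\le0,\qquad|\mathbf x_t|\le1.\tag{2}$$

### 2.1. $\mathcal{O}(u/t)$ convergence

Call the linear span of a subset of $S$ a *flat*. There are finitely many flats. The smallest is $\{\mathbf 0\}$, and the largest has dimension $m\le\min\{d,n\}$. Let
$$\eta=\min\{\operatorname{dist}(\mathbf x,F)\ :\ F\text{ a flat},\ \mathbf x\in S\setminus F\}.$$
This is a minimum of finitely many numbers in $(0,1]$, so $0<\eta\le1$.

**Theorem 1** *Let $S\subset\mathbb R^d$ be a finite set with at least two points, and let $u=u(S)=(2/\eta)^m$. For every choice of the furthest points and every $t\ge1$,*
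$$\frac{|\mathbf c_t-\mathbf c|}{R}\le\frac ut\qquad\text{and}\qquad\frac{|R_t-R|}{R}\le\frac ut.\tag{3}$$

**Proof** Set $K=4/\eta^2$. For a step $t$ and a flat $F$, define
$$\Phi(t,F)=\operatorname{dist}(\mathbf u_t,F)^2+K^{\dim F}.\tag{4}$$
Fix $T\ge1$. Among the finitely many pairs $(t,F)$ with $0\le t\le T$, take one that maximizes $\Phi$, with $t$ as small as possible. We claim that $t=0$.

Suppose $t\ge1$, and write $k=\dim F$ and $\mathbf x=\mathbf x_{t-1}$. Split $\mathbf u_t=\mathbf p+\mathbf q$ with $\mathbf p\in F$ and $\mathbf q\perp F$, and let $\mathbf y$ be the component of $\mathbf x$ orthogonal to $F$. We compare the maximum $\Phi(t,F)=|\mathbf q|^2+K^k$ with three other values.

a) The value $\Phi(t,\{\mathbf 0\})=|\mathbf p|^2+|\mathbf q|^2+1$ is not larger. Hence
$$1+|\mathbf p|^2\le K^k .$$

b) The value $\Phi(t-1,F)=|\mathbf q-\mathbf y|^2+K^k$ is strictly smaller, by the choice of $t$. Hence
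$$\mathbf q\cdot\mathbf y>0 .$$
In particular $\mathbf y\ne\mathbf 0$, so $\mathbf x\notin F$ and $|\mathbf y|\ge\eta$.

c) The flat $F+\mathbb R\mathbf x$ is the orthogonal sum of $F$ and $\mathbb R\mathbf y$. The value $\Phi(t,F+\mathbb R\mathbf x)=|\mathbf q|^2-(\mathbf q\cdot\mathbf y)^2/|\mathbf y|^2+K^{k+1}$ is not larger than the maximum. Hence
$$(\mathbf q\cdot\mathbf y)^2\ge\eta^2(K-1)K^k\ge3K^k .$$

On the other hand, b) and (2) give
$$0<\mathbf q\cdot\mathbf y=\mathbf q\cdot\mathbf x=(\mathbf u_{t-1}+\mathbf x-\mathbf p)\cdot\mathbf x\le1+|\mathbf p|.\tag{5}$$
By a), this implies $(\mathbf q\cdot\mathbf y)^2\le2(1+|\mathbf p|^2)\le2K^k$, which contradicts c).

So $t=0$. Since $\mathbf u_0=\mathbf 0$,
$$|\mathbf u_T|^2\le\Phi(T,\{\mathbf 0\})\le\Phi(0,F)\le K^m=u^2 .$$
Thus $|\mathbf c_T|\le u/T$, which is the first inequality of (3) at the arbitrary step $T$. The second follows because $1\le R_T\le1+|\mathbf c_T|$, by minimality of the SEB and the triangle inequality. $\square$

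### 2.2. On bounds on $u$

The proof is now complete. This section adds two observations on the size of the constant.

The weights $K^k$ were chosen to keep the arithmetic short. Let $\delta\in[\eta,1]$ be the minimum of $\operatorname{dist}(\mathbf x,F)/|\mathbf x|$ over all flats $F$ and all $\mathbf x\in S\setminus F$. For sequences obeying (2), the bound stated in [4, Corollary 3] is $|\mathbf u_t|\le(2/\delta)^{m-1}$. With other weights, the same three comparisons replace the factor $2^{m-1}$ by $m$.

**Theorem 2** *Theorem 1 also holds with $u=m/\delta^{m-1}$.*

**Proof** In (4), give flats of dimension $k$ the weight $r_k^2$ in place of $K^k$, where $r_k=k/\delta^{k-1}$. Take a maximizer with $t$ smallest and, subject to this, with $k=\dim F$ largest. Suppose $t\ge1$. The comparisons a), b) and c) now give
$$|\mathbf p|\le r_k,\qquad\mathbf q\cdot\mathbf y>0,\qquad r_{k+1}^2<r_k^2+\frac{(\mathbf q\cdot\mathbf y)^2}{|\mathbf y|^2}.$$
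Let $\theta\in(0,\pi/2]$ be the angle between $\mathbf x$ and $F$, defined by $|\mathbf y|=|\mathbf x|\sin\theta$. Then $\sin\theta\ge\delta$ and $|\mathbf p\cdot\mathbf x|\le r_k|\mathbf x|\cos\theta$. The equalities in (5), together with (2), yield $\mathbf q\cdot\mathbf y\le|\mathbf x|(1+r_k\cos\theta)$. Therefore
$$r_{k+1}^2<r_k^2+\frac{(1+r_k\cos\theta)^2}{\sin^2\theta}=\frac{1+2r_k\cos\theta+r_k^2}{\sin^2\theta}\le\frac{(1+r_k)^2}{\sin^2\theta}.$$
For $k=0$ we have $\sin\theta=1$, and this says $r_1<1$. For $k\ge1$ it gives $r_{k+1}<(1+r_k)/\delta\le(k+1)/\delta^k$. Both contradict the definition of $r_{k+1}$. Hence $t=0$, so $|\mathbf u_T|\le r_m$, and (3) follows as before. $\square$

On the basis of experiments, it was conjectured in [8] that one may always take $u\le\min\{\sqrt{2d},\sqrt{2n}\}$. In fact, the estimate for the center admits no constant that depends only on $d$ and $n$.

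*Example.* Let $0<h<1$, $a=\sqrt{1-h^2}$ and $b=\sqrt{1-a^2/4}$. Let $S\subset\mathbb R^3$ consist of the five unit vectors
$$(0,0,\pm1),\qquad(\pm a,h,0),\qquad\mathbf z=(a/2,b,0).$$
Two of them are antipodal, so the SEB is the unit ball. Start at $\mathbf c_0=-\mathbf z$, which amounts to starting at the origin with the input $S+\mathbf z$. Then $\mathbf u_1=\mathbf x_0=\mathbf z$. For $t\ge1$, the point furthest from $\mathbf c_t$ is the one whose inner product with $\mathbf u_t$ is least.

Suppose $\mathbf u_t=(\pm a/2,s,0)$ with $b\le s<a^2/(2h)$. Its inner product with $(\mp a,h,0)$ is $sh-a^2/2<0$. Its inner products with the other four points are non-negative; for $\mathbf z$ this follows from $b^2>a^2/4$. Thus $\mathbf u_{t+1}=(\mp a/2,s+h,0)$, and no tie occurs. The second coordinate keeps growing until it is at least $a^2/(2h)$, so
$$\sup_t\,t\,|\mathbf c_t-\mathbf c|\ge\frac{1-h^2}{2h}.$$
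For $h=1/10$ the right side is $4.95$, whereas the conjectured bound is $\sqrt6$. As $h\to0$ it tends to infinity, with $d=3$ and $n=5$ fixed.

## 3. Summary

The $\mathcal O(u/t)$ convergence of the Badoiu-Clarkson algorithm, for both center and radius, follows from two elementary facts. Each step has a non-positive inner product with the rescaled error, and as a consequence the quantity (4) attains its maximum at time zero. Interior points, degenerate configurations and ties need no separate treatment. The constant $u$ is explicit and independent of the starting point, and its dependence on the geometry of $S$ cannot be removed.
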